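\documentclass[onecolumn,english]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Pinwheel density, orientation coverage and Euclidean symmetry in single-wavelength maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Breaking shift symmetry deprives stripe patterns in models of the visual cortex of all but two orientations. We ask how many pinwheels a map needs to avoid this loss. For every finite superposition of plane waves of one wavelength we prove $\Gamma\le C(\rho+\sqrt{1-q^{2}})$. Here $\Gamma$ is a second-moment measure of orientation coverage, $\rho$ the pinwheel density, $q$ the degree of shift symmetry breaking, and $C$ an absolute constant. Each term is needed and has the optimal order. Such maps with full coverage, an isotropic spectrum and $|q|=1$ contain more than one pinwheel per six hypercolumns, whatever their phases and number of modes.
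\end{abstract}

\maketitle

A map of orientation preference has to represent contours of every orientation. In the visual cortex of primates and carnivores such maps are rich in pinwheels, but a single plane wave would represent all orientations equally and contain none. The plane wave owes this property to shift symmetry, the freedom to rotate preferred orientations without rotating the cortex. Visual space has only the lower Euclidean symmetry E(2), in which the two rotations are tied together \cite{Bressloff}. Schnabel, Kaschube and Wolf \cite{SKW} followed the transition between these symmetries and introduced an order parameter $q$ for shift symmetry breaking (SSB). As $|q|\to1$ their plane waves stay free of pinwheels and retain only two orientations. Their essentially complex planforms (ECPs) retain both orientations and pinwheels. Could some other arrangement of modes keep the orientations and dispense with most of the pinwheels?

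Previous results concern particular solutions or particular ensembles. Lee, Yahyanejad and Kardar observed that dominance of longitudinal or transverse modes excludes the plane wave, and found stable pinwheels in simulations \cite{Lee}. Specific planforms have been analyzed under Euclidean symmetry \cite{Thomas}, in models that optimize coverage \cite{Keil}, and in models with long-range interactions \cite{Wolf,WSK}. The lower bound $\rho\ge\pi$ of Wolf and Geisel \cite{WG} and its Euclidean counterpart \cite{RW} assume Gaussian statistics. The densities near $\pi$ predicted for ECPs \cite{SKW,Kaschube} rest on random phases and many modes. None of these results limits how far the density can be lowered by tuning the phases of resonant modes.

Here we answer the question for all single-wavelength planforms, with no assumption on dynamics or statistics. We determine the least pinwheel density compatible with a given coverage and a given $q$, up to constant factors in the density and in the threshold at which pinwheels become necessary. The mechanism is a local identity that turns a map with $|q|=1$ into a landscape whose peaks and pits are pinwheels. We derive a sum rule from it and bound its terms uniformly in the number of modes.

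We represent a map by a complex field $z(\bx)$ with preferred orientation $\frac12\arg z$, and choose units in which the wavelength is $\Lambda=2\pi$. A \emph{planform} is any finite sum
\[
z(\bx)=\sum_{\bk}A_{\bk}e^{i\bk\cdot\bx},\qquad \bk=(\cos\alpha_{\bk},\sin\alpha_{\bk}).
\]
Brackets denote spatial means, $\|g\|_p=\av{|g|^p}^{1/p}$, and $z$ is normalized by $\|z\|_2=1$. Put
\[
\psi_m=\sum_{\bk}A_{\bk}e^{i(m-2)\alpha_{\bk}}e^{i\bk\cdot\bx},\qquad \psi=\psi_0=\psi^e+i\psi^o ,
\]
with $\psi^e,\psi^o$ real. Then $z=\psi_2=-(\partial_x+i\partial_y)^2\psi$ and $\psi=-(\partial_x-i\partial_y)^2z$. The fields $\psi^e$ and $i\psi^o$ generate the even and odd parts $z^e$ and $z^o$ of the map \cite{Thomas,SKW}. We define
\[
q=\|\psi^e\|_2^2-\|\psi^o\|_2^2,\qquad \Gamma=\sqrt{1-|\av{z^2}|^2}.
\]
For ECPs, $q$ is the order parameter of \cite{SKW}. The \emph{coverage} $\Gamma$ vanishes exactly when only two orthogonal orientations occur. It equals one whenever all orientations, weighted by $|z|^2$, are equally represented.

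The charge $s_P$ of an isolated zero $P$ is the winding number of $z$ around it. Lines of zeros should not count as pinwheels. Near an arbitrary point $P$ we therefore write $z=g\,(u+iv)$, with $g,u,v$ real analytic and $u,v$ coprime. Then $u+iv$ has no zero near $P$ except possibly $P$ itself, and $s_P$ is its winding number. The pinwheel density per hypercolumn $\Lambda^2$ is
\begin{equation}
\rho=\Lambda^2\liminf_{R\to\infty}\frac{1}{\pi R^2}\sum_{|P|<R}|s_P| .\label{rho}
\end{equation}
When all zeros are simple this is the usual count. The letter $C$ denotes absolute constants, which may change from line to line. We prove three statements.

\emph{(i) Every planform satisfies}
\begin{equation}
\Gamma\le C\left(\rho+\sqrt{1-q^2}\right).\label{main}
\end{equation}

\emph{(ii) Let a planform have $\Gamma=1$ and an isotropic spectrum, in the sense that $\sum|A_{\bk}|^2e^{2i\alpha_{\bk}}=0$. If $\big|\sum|A_{\bk}|^2\bk\big|<(2-\sqrt2)/4$, and in particular if $|q|\ge0.98$, then $\rho>0$. If $|q|=1$, then $\rho>1/6$.}

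\emph{(iii) Let a planform have $|q|=1$ and $\Gamma>0$. Then every local extremum of}
\begin{equation}
H=\tfrac12|\psi_0|^2+|\psi_1|^2+\tfrac12|\psi_2|^2\label{H}
\end{equation}
\emph{is a zero of $z$. Every simple zero is a nondegenerate maximum of $H$ if its charge is positive, and a nondegenerate minimum otherwise.}

Multiplying $z$ by $i$ reverses $q$ and preserves $\Gamma$, $H$ and all charges. In the proofs we therefore take $q\ge0$.

The simplest planforms of \cite{SKW} show that Eq.~(\ref{main}) has the right form. The plane wave $e^{2i\alpha_{\bk}}[\sqrt{1+q}\cos\bk\cdot\bx+i\sqrt{1-q}\sin\bk\cdot\bx]$ has $\rho=0$ and $\Gamma=\sqrt{1-q^2}$. The rhombic crystal $e^{i\alpha}\cos\bk_+\cdot\bx+e^{-i\alpha}\cos\bk_-\cdot\bx$, with $\bk_\pm$ at angles $\pm\alpha/2$ and $0<\alpha\le\pi/4$, has $q=1$, $\Gamma=\sin2\alpha$ and $\rho=4\sin\alpha\le2\sqrt2\,\Gamma$. In both families a factor $e^{i\beta}$ replaces $q$ by $q\cos2\beta$ and preserves $\Gamma$ and $\rho$. With the constant of Eq.~(\ref{main}), the infimum $\rho_{\min}$ of the density at given $\Gamma>0$ and $q$ thus obeys
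\begin{equation}
\rho_{\min}=0\quad\text{if }\Gamma\le\sqrt{1-q^2},\qquad
\frac{\Gamma}{2C}\le\rho_{\min}\le2\sqrt2\,\Gamma\quad\text{if }\Gamma\ge2C\sqrt{1-q^2}.\label{min}
\end{equation}

We begin the proofs with the landscape $H$. The \emph{current} of a field $g$ is $\bJ[g]=\Im(\bar g\nabla g)$, and we write $\nabla^\perp h=(\partial_yh,-\partial_xh)$. Let $b_m=\psi_{m+1}\bar\psi_m$. From $(\partial_x\pm i\partial_y)\psi_m=i\psi_{m\pm1}$ we obtain
\[
(\partial_x+i\partial_y)|\psi_m|^2=i(b_m-b_{m-1}),\qquad (J_x+iJ_y)[\psi_m]=\tfrac12(b_m+b_{m-1}).
\]
Hence $(\partial_x+i\partial_y)H=\frac i2(b_2+b_1-b_0-b_{-1})$, which is the identity
\begin{equation}
\bJ[z]=\nabla^\perp H+\bJ[\psi],\qquad \bJ[\psi]=\psi^e\nabla\psi^o-\psi^o\nabla\psi^e .\label{id}
\end{equation}
Stream functions for the current of planar waves, and their extrema at vortices, are known in optics \cite{BD}. In general they are nonlocal in the field. For $q=1$, Eq.~(\ref{id}) gives the local stream function $H=|\nabla\nabla\psi|^2+|\nabla\psi|^2$. The zeros of $z$ are then the umbilic points of the real wave $\psi$, in the sense of \cite{BH}.

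Statement (iii) follows. Near a simple zero at the origin, with Jacobian determinant $\omega$, we have $\bJ[z]=\omega\,(-y,x)+O(|\bx|^2)$. The Hessian of $H$ there is thus $-\omega$ times the identity. Away from zeros $\bJ[z]/|z|^2$ is locally a gradient, so $\nabla\cdot(|z|^{-2}\nabla H)=0$. By the strong maximum principle and analyticity, a local extremum at which $z\ne0$ forces $H$ to be constant. Then $\bJ[z]=0$, so $z$ is a constant multiple of a real field and $\Gamma=0$.

To count pinwheels we use the phase gradient $\nabla\chi=\bJ[z]/|z|^2$, where $\chi=\arg z$ modulo $\pi$. Suppose $z$ has $N$ modes. Along a line, $\Im(e^{-i\beta}z)$ is an exponential sum with at most $2N$ frequencies, all in $[-1,1]$. Unless it vanishes identically, it has at most $\ell/\pi+2N$ zeros on a segment of length $\ell$ \cite{PS}. Integration over $\beta\in[0,\pi)$ bounds the variation of $\chi$ on the segment by $\ell+2\pi N$. For every unit vector $\mathbf e$ it follows that
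\begin{equation}
\int_{|\bx|<R}|\mathbf e\cdot\nabla\chi|\,d^2x\le\pi R^2+O(R).\label{var}
\end{equation}
After common real factors are cancelled, $\nabla\chi$ is smooth and curl free outside a discrete set. We apply Stokes' theorem outside discs of radius $r$ about these points. The error is $O(r\oint|\nabla\chi|)$, which by local integrability tends to zero along a sequence $r\to0$. For compactly supported $G$ of class $C^1$ this gives
\begin{equation}
\int\nabla\chi\cdot\nabla^\perp G\,d^2x=2\pi\sum_Ps_PG(P).\label{stokes}
\end{equation}

Let $0\le\phi_R\le1$ be a smooth cutoff, supported in $|\bx|<R$ and equal to one for $|\bx|<R-\sqrt R$, with gradient $O(R^{-1/2})$. Means of expressions containing $\nabla\chi$ will be limits of $(\pi R^2)^{-1}\int\phi_R(\cdots)$. We take them along radii that realize the lower limit in Eq.~(\ref{rho}), passing to a subsequence on which the finitely many means in use converge. Let $h$ be a real trigonometric polynomial, and let $f\ge0$ be continuous and integrable on an interval $I$ containing the range of $h$. Choose a primitive $F$ of $f$ with $|F|\le\frac12\int_If$ and insert $G=\phi_RF(h)$ in Eq.~(\ref{stokes}). The term containing $\nabla\phi_R$ is $O(R^{3/2})$ by Eq.~(\ref{var}). We obtain the sum rule bound
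\begin{equation}
\rho\int_If\;\ge\;4\pi\,\av{f(h)\,\nabla\chi\cdot\nabla^\perp h}.\label{sum}
\end{equation}
For $q=1$ and $h=H$ the quantity averaged is $f(H)w$, where
\[
w=|\bJ[z]|^2/|z|^2,\qquad 0\le w\le|\nabla z|^2 .
\]

The remaining estimates use the fact that a nonzero vector is a sum of two unit vectors in at most one way, up to order. As Zygmund observed \cite{Zygmund}, this controls fourth moments regardless of phases. In particular
\begin{equation}
\|g\|_4^2\le\sqrt3\,\|g\|_2^2\label{zyg}
\end{equation}
for every planform $g$.

We next prove (ii). Put $\lambda=1/\sqrt2$, $E=\lambda|z|^2+|\nabla z|^2$ and $S=\lambda z^2+\nabla z\cdot\nabla z$. Writing $z$ in polar form shows that
\begin{equation}
2w=E-\Re(e^{-2i\chi}S)\ge E-|S|.\label{wS}
\end{equation}
Since $\av S=(1+\lambda)\av{z^2}=0$, isotropy gives
\[
\|S\|_2^2\le2\sum_{\bk,\bk'}|A_{\bk}|^2|A_{\bk'}|^2(\lambda-\bk\cdot\bk')^2=2\lambda^2-4\lambda|\bJ_0|^2+1\le2,
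\]
where $\bJ_0=\av{\bJ[z]}=\sum|A_{\bk}|^2\bk$. Therefore $\av w\ge(1+\lambda-\sqrt2)/2=(2-\sqrt2)/4$. The current is divergence free, so $\bJ[z]-\bJ_0=\nabla^\perp h$ for a trigonometric polynomial $h$. If $\rho=0$, Eq.~(\ref{sum}) with $f=1$ on a bounded interval and Eq.~(\ref{var}) yield $\av w\le\av{\nabla\chi\cdot\bJ_0}\le|\bJ_0|$. This proves the first criterion. By Eq.~(\ref{id}), $\mathbf e\cdot\bJ_0=-2\av{\psi^o\,\mathbf e\cdot\nabla\psi^e}$. Since $\|\psi^o\|_2^2=(1-q)/2$ and $\|\mathbf e\cdot\nabla\psi^e\|_2^2\le1/2$, we get $|\bJ_0|\le\sqrt{1-q}$. The criterion is thus met for $q\ge0.98$.

For $q=1$ write $\psi=\sum_j\sqrt{2p_j}\cos\tau_j$, with $\tau_j=\bk_j\cdot\bx+\varphi_j$, pairwise nonparallel $\bk_j$ and $\sum p_j=1$. With $c_{jl}=\bk_j\cdot\bk_l$,
\begin{align*}
H&=2\sum_{j,l}\sqrt{p_jp_l}\,(c_{jl}^2\cos\tau_j\cos\tau_l+c_{jl}\sin\tau_j\sin\tau_l),\\
E&=2\sum_{j,l}\sqrt{p_jp_l}\,(2c_{jl}^2-1)(\lambda\cos\tau_j\cos\tau_l+c_{jl}\sin\tau_j\sin\tau_l).
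\end{align*}
The hypotheses read $\sum p_je^{2i\alpha_j}=\sum p_je^{4i\alpha_j}=0$, so that $\sum_{j,l}p_jp_lc_{jl}^2=1/2$ and $\sum_{j,l}p_jp_lc_{jl}^4=3/8$. The diagonal terms of $H$ add up to the constant 2, and orthogonality gives
\[
\|H-2\|_2^2=2\sum_{j\ne l}p_jp_l(c_{jl}^4+c_{jl}^2)\le\frac74,\qquad
\av{(H-2)E}=2(1+\lambda)\sum_{j\ne l}p_jp_l(2c_{jl}^4-c_{jl}^2)\le\frac{1+\lambda}2 .
\]
In Eq.~(\ref{sum}) take $h=H$, $I=[0,\infty)$ and $f(t)=\max(12-t,0)$, whose integral is 72. Equation~(\ref{wS}) then yields
\[
\rho\ge\frac\pi{36}\Big[\av{(12-H)E}-\|12-H\|_2\|S\|_2\Big]\ge\frac\pi{36}\Big[9.5\,(1+\lambda)-\sqrt{203.5}\Big]>0.17 ,
\]
which completes (ii).

Statement (i) is harder. Maps of low coverage may have nearly parallel wave vectors, and a comparison like Eq.~(\ref{wS}) then leaves no margin. We must exclude that the current concentrates on a small fraction of the cortex. The estimate needed is the following. \emph{There is an absolute constant $c_0>0$ such that}
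\begin{equation}
\|\bJ[\zeta]\|_1\ge c_0\sqrt{\|\zeta\|_2^4-|\av{\zeta^2}|^2}\label{key}
\end{equation}
\emph{whenever $\zeta=Bz^e$, with $z^e$ an even planform and $B$ a real-linear map of $\mathbb C$ of positive determinant.}

To prove it, note that the square root equals $2\sqrt{\det\Sigma}$, where $\Sigma$ is the covariance matrix of $(\Re\zeta,\Im\zeta)$. Both sides of Eq.~(\ref{key}) are therefore proportional to $\det B$, and we may assume $\|\zeta\|_2=1$ and $\av{\zeta^2}=0$. Let $\gamma(\alpha)$ be a continuous argument of $Z(\alpha)=Be^{2i\alpha}$. It is smooth and increasing, and $\gamma(\alpha+\pi/2)=\gamma(\alpha)+\pi$. With $\gamma_j=\gamma(\alpha_j)$ and new weights $p_j$ we have
\[
\zeta=\sum_j\sqrt{2p_j}\,e^{i\gamma_j}\cos\tau_j,\qquad \sum_jp_j=1,\qquad \sum_jp_je^{2i\gamma_j}=0 .
\]
The last two relations imply $\sum_{j<l}p_jp_l\sin^2(\gamma_l-\gamma_j)=1/4$. The fields $Q=\zeta^2+\nabla\zeta\cdot\nabla\zeta$ and $\bJ=\bJ[\zeta]$ are
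\begin{align}
Q&=2\sum_{j<l}\sqrt{p_jp_l}\,e^{i(\gamma_j+\gamma_l)}\big[(1+c_{jl})\cos(\tau_l-\tau_j)+(1-c_{jl})\cos(\tau_l+\tau_j)\big],\label{Q}\\
\bJ&=-\sum_{j<l}\sqrt{p_jp_l}\,\sin(\gamma_l-\gamma_j)\big[(\bk_l+\bk_j)\sin(\tau_l-\tau_j)+(\bk_l-\bk_j)\sin(\tau_l+\tau_j)\big].\label{J}
\end{align}
All the frequencies $\pm\bk_l\pm\bk_j$ are distinct. Thus $\|\bJ\|_2^2=1/2$ and $\|Q\|_2^2\le4-2\sigma^2$, where $\sigma^2=\sum_{j,l}p_jp_l\sin^2(\alpha_l-\alpha_j)$.

Put $\eta=\|\bJ\|_1$. We first show that a small $\eta$ forces a narrow spectrum and a nearly constant $|Q|$. Lagrange's identity for the real and imaginary parts of the vector $(\zeta,\partial_x\zeta,\partial_y\zeta)$ reads
\[
(|\zeta|^2+|\nabla\zeta|^2)^2=|Q|^2+4|\bJ|^2+4\omega^2,\qquad \omega=\tfrac12(\partial_xJ_y-\partial_yJ_x).
\]
The frequencies of $\bJ$ have length at most 2, so Bernstein's inequality gives $\|\omega\|_1\le2\eta$. Taking square roots and averaging, we find $\|Q\|_1\ge2-6\eta$. With the bound on $\|Q\|_2$ this gives
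\begin{equation}
\big\||Q|-2\big\|_2^2+2\sigma^2\le24\eta .\label{flat}
\end{equation}
Some index $l$ has $\sum_jp_j\sin^2(\alpha_j-\alpha_l)\le\sigma^2$, and we take $\bk_l$ as the $x$ axis. After reversing and relabeling wave vectors,
\[
-\pi/2<\alpha_1<\alpha_2<\dots\le\pi/2,\qquad \sum_jp_j\sin^2\alpha_j\le12\eta .
\]
We also multiply $\zeta$ by a constant phase so that $\Re Z(\alpha)=a\cos2\alpha$ with $a>0$. Both changes are absorbed in $B$.

We now construct a bounded operator that carries $J_x$ to a field correlated with $Q$. Let $\mathcal H_\beta$ be the Hilbert transform in the direction $\mathbf e_\beta=(\cos\beta,\sin\beta)$, with multiplier $-i\operatorname{sgn}(\boldsymbol\xi\cdot\mathbf e_\beta)$. By the almost periodic form of M.~Riesz's theorem \cite{Rudin}, it is bounded on trigonometric polynomials in each norm $\|\cdot\|_p$, $1<p<\infty$, with a bound depending only on $p$. The same holds for
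\[
T=e^{i\gamma(\pi/2)}\mathcal H_{-\pi/2}+\frac12\int_{-\pi/2}^{\pi/2}\mathcal H_\beta\;d\big(e^{i\gamma(\beta)}\big),
\]
because $e^{i\gamma}$ has total variation $2\pi$ on this interval, however degenerate $B$ is. H\"older's inequality gives $\|\bJ\|_{4/3}\le\|\bJ\|_1^{1/2}\|\bJ\|_2^{1/2}\le\sqrt\eta$. By Eq.~(\ref{flat}), the correlation $K=-\Re\av{Q\,\overline{TJ_x}}$ therefore satisfies
\begin{equation}
K\le2\|TJ_x\|_{4/3}+\big\||Q|-2\big\|_2\,\|TJ_x\|_2\le C\sqrt\eta .\label{Kup}
\end{equation}

The correlation can also be computed directly. For $j<l$ let $\bar\alpha=(\alpha_j+\alpha_l)/2$. The vector $\bk_l-\bk_j$ is a positive multiple of $(-\sin\bar\alpha,\cos\bar\alpha)$. Hence $\mathcal H_\beta\sin(\tau_l-\tau_j)=\operatorname{sgn}(\bar\alpha-\beta)\cos(\tau_l-\tau_j)$ and $T\sin(\tau_l-\tau_j)=e^{i\gamma(\bar\alpha)}\cos(\tau_l-\tau_j)$. Equations~(\ref{Q}) and (\ref{J}) give $K=\sum_{j<l}p_jp_lt_{jl}$, with
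\[
t_{jl}=(1+c_{jl})(\cos\alpha_j+\cos\alpha_l)\sin(\gamma_l-\gamma_j)\cos\big(\gamma_j+\gamma_l-\gamma(\bar\alpha)\big)+r_{jl}.
\]
The remainder comes from the sum frequencies and obeys $|r_{jl}|\le C(1-c_{jl})\le C(\sin^2\alpha_j+\sin^2\alpha_l)$.

Suppose that $|\alpha_j|,|\alpha_l|\le\pi/6$, and write $Z_j=Z(\alpha_j)$. Then $0<\gamma_l-\gamma_j<\pi$, the real parts of $Z_j$ and $Z_l$ lie in $[a/2,a]$, and $Z_j+Z_l=2c_{jl}Z(\bar\alpha)$ has argument $\gamma(\bar\alpha)$. It follows that
\begin{align*}
\cos\big(\gamma_j+\gamma_l-\gamma(\bar\alpha)\big)
&=\frac{|Z_j|^2\Re Z_l+|Z_l|^2\Re Z_j}{|Z_j|\,|Z_l|\,|Z_j+Z_l|}
\ge\frac a4\left(\frac1{|Z_j|}+\frac1{|Z_l|}\right)\\
&\ge\frac{\cos\gamma_j+\cos\gamma_l}4\ge\frac{\sin(\gamma_l-\gamma_j)}4 .
\end{align*}
Also $(1+c_{jl})(\cos\alpha_j+\cos\alpha_l)\ge2$, so
\[
t_{jl}\ge\tfrac12\sin^2(\gamma_l-\gamma_j)-C(\sin^2\alpha_j+\sin^2\alpha_l).
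\]
For all other pairs $\sin^2\alpha_j+\sin^2\alpha_l\ge1/4$, and the same inequality holds because $|t_{jl}|\le C$. Summation gives $K\ge1/8-C\eta$. Together with Eq.~(\ref{Kup}) this bounds $\eta$ below by an absolute constant and proves Eq.~(\ref{key}).

We return to an arbitrary planform $z$ and put $\delta=\sqrt{1-q^2}$, so that $\|z^o\|_2=\|\psi^o\|_2\le\delta/\sqrt2$. Equation~(\ref{main}) is immediate unless $\delta<c_1\Gamma$, where $c_1$ is a small absolute constant, so we assume this. Let $\Sigma$ be the covariance matrix of $(\Re z,\Im z)$ and set $B=(2\Sigma)^{-1/2}$. The eigenvalues of $2\Sigma$ are $1\pm|\av{z^2}|$. Thus $\det B=1/\Gamma$, $\|B\|\le\sqrt2/\Gamma$ and $\|B^{-1}\|\le\sqrt2$. The planform $\zeta=Bz$ has the same charges as $z$, and
\[
\|\zeta\|_2=1,\qquad\av{\zeta^2}=0,\qquad\bJ[z]=\Gamma\,\bJ[\zeta],\qquad\|\zeta-Bz^e\|_2\le c_1 .
\]
From now on $\chi$ and $w$ refer to $\zeta$. Since $\|\nabla g\|_2=\|g\|_2$ for planforms, $\|\bJ[\zeta]-\bJ[Bz^e]\|_1\le Cc_1$. For small $c_1$, Eq.~(\ref{key}) applied to $Bz^e$ therefore gives $\|\bJ[\zeta]\|_1\ge c_0/2$. The Cauchy--Schwarz inequality and Eq.~(\ref{zyg}) yield
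\begin{equation}
\av w\ge c_0^2/4,\qquad\av{Hw}\le\|H\|_2\,\big\||\nabla\zeta|^2\big\|_2\le6 .\label{w}
\end{equation}

It remains to control the term $\bJ[\psi]$ in Eq.~(\ref{id}), which enters the sum rule multiplied by the singular field $\nabla\chi$. Let $D_r$ be concentric discs of radius $r$. We use the local upper bound on nodal length \cite{DF,Lin}: if $g\not\equiv0$ is a real solution of $\nabla^2g+g=0$ in the plane, then
\[
\operatorname{length}(\{g=0\}\cap D_1)\le C\left(1+\log\frac{\|g\|_{L^2(D_8)}}{\|g\|_{L^2(D_2)}}\right).
\]
(This is the bound of nodal measure by doubling index, applied to the harmonic function $g(\bx)e^t$ of three variables.) Put $M_r=\|\zeta\|_{L^2(D_r)}$ and $g_\beta=\Im(e^{-i\beta}\zeta)$. The square of $\|g_\beta\|_{L^2(D_2)}$ is a nonnegative quadratic form in $(\cos\beta,\sin\beta)$ with trace $M_2^2$. It is therefore at least $\frac12M_2^2\cos^2(\beta-\beta_0)$ for some $\beta_0$. Since $\log|\cos\beta|$ is integrable, the coarea formula gives
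\[
\int_{D_1}|\nabla\chi|\,d^2x\le\int_0^\pi\operatorname{length}(\{g_\beta=0\}\cap D_1)\,d\beta\le C\,\frac{M_8}{M_2}.
\]
The small denominator is harmless because $\psi^e=-\Re(\partial_x-i\partial_y)^2B^{-1}\zeta$ depends locally on $\zeta$. Indeed, interior estimates for the Helmholtz equation give $|\bJ[\psi]|\le CM_2\|\psi^o\|_{L^2(D_2)}$ on $D_1$, and $M_2$ cancels in the product. Averaging over the center of the discs and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\av{|\nabla\chi|\,|\bJ[\psi]|}\le C\|\zeta\|_2\|\psi^o\|_2\le C\delta .\label{err}
\end{equation}
Finally we apply Eq.~(\ref{sum}) to $\zeta$, with $h=H$, $I=[0,\infty)$, $f(t)=\max(1-t/t_0,0)$ and $t_0=48/c_0^2$. By Eqs.~(\ref{id}), (\ref{w}) and (\ref{err}),
\[
\frac{t_0}{8\pi}\,\rho\;\ge\;\Gamma\left(\av w-\frac{\av{Hw}}{t_0}\right)-C\delta\;\ge\;\frac{c_0^2}8\,\Gamma-C\delta .
\]
This proves (i).

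These results show that the loss of orientations found for plane waves in \cite{SKW} is shared by every pinwheel-free planform. Its coverage exceeds that of the plane wave with the same $q$ by at most a fixed factor, and substantially more coverage requires a proportional density of pinwheels. The effect depends on the locking of orientation to wave vector, and the standing wave character of the modes would not suffice. The standing wave $\cos\bk_+\cdot\bx+i\cos\bk_-\cdot\bx$ has full coverage and no mean current, yet its density $4\sin\alpha$ can be arbitrarily small.

The bound constrains pattern selection without detailed knowledge of the nonlinearity. Consider amplitude equations in which even modes grow at rate $\mu_e>0$, odd modes decay at rate $\mu_o>0$, and the nonlinear terms never increase $\sum|A_{\bk}|^2$. A nonzero stationary state has $\mu_o\|\psi^o\|_2^2\le\mu_e\|\psi^e\|_2^2$, hence $1-q^2\le4\mu_e/\mu_o$ and $\rho\ge\Gamma/C-2\sqrt{\mu_e/\mu_o}$. The same holds with the parities exchanged. This says nothing about which states are stable, and it is consistent with the stable two-orientation stripes of \cite{SKW}. It shows that when $\mu_e\ll\mu_o$ a state can avoid pinwheels only by giving up coverage.

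The proofs use a single wavelength in an essential way, and we make no claim for maps of finite bandwidth. The constant they give in Eq.~(\ref{main}) is large, and the explicit value $1/6$ lies well below the densities near $\pi$ measured in the cortex \cite{Kaschube}. Finding the best constants, and the planforms that approach them, remains open.

\end{document}
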